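# Causal graphs from preferences: a corrected representation theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schenone's representation theorem (September 2019 version) asserts that four axioms on preferences over interventions and bets hold exactly when a directed acyclic graph (DAG) represents those preferences, and that the DAG is unique. As printed, this is false: examples with at most three binary variables refute sufficiency, necessity and uniqueness. We amend two axioms and keep the definitions of causation and representation. For an expected utility maximizer with finitely many states, none of them null under any intervention, we prove that the amended axioms hold if, and only if, a representing DAG exists and no two variables cause each other. The DAG is then unique, and the fourth axiom is redundant. The proof rests on one summation lemma and does not use d-separation.

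KEYWORDS: causality, intervention preferences, representation theorem, conditional independence, minimality

JEL CLASSIFICATION: D80, D81

## 1 Introduction

An analyst, Dana, studies two switches and a lamp. She believes that the switches are set by independent fair coins. She also believes that the lamp is on with probability $3/4$ when the switches agree and $1/4$ when they disagree, whether chance or an experimenter has set them. With either switch held fixed, moving the other changes her bets on the lamp. Her causal graph therefore has an arrow from each switch to the lamp, and this graph also describes her beliefs after every intervention.

Schenone [14] asks when a single graph can play both roles. His main result, Theorem 1, answers with four axioms. One of them requires a cause to be informative about its effect whatever else has been observed. Dana violates it, since seeing one switch alone tells her nothing about the lamp.

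So the theorem cannot be proved as printed, and we do not claim to prove it in that form. We prove a corrected equivalence, together with uniqueness, for the same model and the same notion of representation. We assume finitely many states, expected utility with a common continuous index, and no null states under any intervention. The correction changes the scope of two axioms and adds, on the representation side, that no two variables cause each other. Examples show that none of these changes can be omitted.

The argument in [14] imports the d-separation theorem, proves two lemmas about blocked paths, and carries out two further path analyses. Ours replaces all of this with one short lemma about summing a product of probabilities, which we prove.

Section 2 explains the idea. Sections 3 to 6 give the model, the axioms and the representation. Section 7 contains the results and the counterexamples. We discuss earlier work in Section 8, once the terms are available, and prove the theorems in Appendix A. Throughout, "printed" refers to the version of [14] dated September 6, 2019.

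## 2 How the proof works

Suppose Dana's belief is a product with one factor per variable, each giving the law of that variable given its parents. If she sums out the descendants of a variable $i$, only one remaining factor mentions $i$. So once she knows the parents of $i$, no further information about its non-descendants changes her prediction.

Each independence statement that we must derive from a factorization compares two such states of information. They all follow at once, and no path needs to be inspected.

In the other direction, we list the variables with causes first. We reveal the predecessors of $i$ to Dana one at a time, starting from its causes. An axiom about pairs says that no single revelation changes her prediction, and the chain rule then gives the product. Finally, we identify each arrow by intervening on everything except its two endpoints.

## 3 Model and notation

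### 3.1 General notation

The variables are $\mathcal N=\{1,\dots,N\}$, and variable $i$ takes values in a finite set $X_i$. For $K\subset\mathcal N$, write $X_K=\prod_{i\in K}X_i$, with typical element $x_K$, and let $X=X_{\mathcal N}$. The vectors $x_{-K}$, $x_{-i}$ and $x_{-ij}$ omit the indicated coordinates of $x$. The indicator of the event that $K$ takes the value $x_K$ is $\mathbb 1_{x_K}$. Inclusions are weak.

In a directed graph, $Pa(i)$ is the set of parents of $i$. The set $ND(i)$ consists of the nodes other than $i$ that no directed path from $i$ reaches. The truncation $G_K$ is obtained from $G$ by deleting the nodes in $K$ and all arrows touching them.

### 3.2 Model description

A *policy* $p=x_K$ fixes the variables in some set $K$ at the values $x_K$. A decision maker (DM) has a preference $\bar\succ$ over pairs $(x_K,f)$, where $f:X_{\mathcal N\setminus K}\to\mathbb R$ is a monetary act. The *intervention preference* $\succ_p$ is defined by $f\succ_p g\Leftrightarrow(p,f)\mathbin{\bar\succ}(p,g)$. We drop the subscript when $K=\varnothing$.

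## 4 Definition of causal effect

The following combines Definitions 1 to 3 of [14].

**Definition 1.** *For $j\ne i$, variable $j$* causes *$i$ if, for some $x\in X$, the preferences $\succ_{x_{-i}}$ and $\succ_{x_{-ij}}$ differ on $\mathbb R^{X_i}$. The set of causes of $i$ is $Ca(i)$. The* causal graph *$G(\bar\succ)$ has an arrow $j\to i$ exactly when $j\in Ca(i)$.*

## 5 Axioms

**Definition 2.** *Let $J,H\subset\mathcal N\setminus K$ and $i\notin J\cup H\cup K$. Write $i\perp_{x_K}J\mid H$ if, for all $x_{J\cup H}$ and all $f,g\in\mathbb R^{X_i}$,*
$$\mathbb 1_{x_H}f\succ_{x_K}\mathbb 1_{x_H}g\iff \mathbb 1_{x_{J\cup H}}f\succ_{x_K}\mathbb 1_{x_{J\cup H}}g .$$
*Write $i\perp_K J\mid H$ if this holds for every $x_K$.*

**Assumption 1.**

- *(i) Each $\succ_p$ maximizes expected utility, with a belief $\mu_p$ and a continuous, strictly increasing index.*
- *(ii) If $j\in Ca(i)$, then $f\succ_{x_{-i}}g\Leftrightarrow\mathbb 1_{x_j}f\succ_{x_{-ij}}\mathbb 1_{x_j}g$ for all $x$ and all $f,g\in\mathbb R^{X_i}$.*
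- *(iii) Each $\mu_p$ has full support.*
- *(iv) The index $u$ is the same for all policies.*

This is Assumption 1 of [14], with its conventions made explicit. Continuity is supplied by Gul's axiomatization [2], one of those offered there. Item (iv) is stated as [14] interprets it. Item (iii) is displayed in [14] only for the empty policy, but the proof there conditions freely, and invokes the intersection property, under every policy.[^1]

[^1]: Some such reading is needed. Take three binary variables, let $\mu$ be uniform, and let every other belief be a point mass at $(1,\dots,1)$. There are no causes, and the empty graph represents the preference. Yet Axiom 3 below fails, because all acts contingent on a null event are indifferent.

Assumption 1 turns statements about preferences into statements about beliefs. Normalize $u(0)=0$ and $u(1)=1$. If two distributions on $X_i$ satisfy $\nu(x_i)<\nu'(x_i)$, choose a sure payment $c$ with $u(c)$ strictly between these numbers. The bet $\mathbb 1_{x_i}$ beats $c$ under $\nu'$ but not under $\nu$. Thus two distributions rank $\mathbb R^{X_i}$ alike only if they are equal. Moreover, $\succ_p$ ranks the acts $\mathbb 1_{x_H}f$ according to $\mu_p(\cdot\mid x_H)$.

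Definition 1 therefore reads
$$j\in Ca(i)\iff \mu_{x_{-i}}(x_i)\neq\mu_{x_{-ij}}(x_i)\ \text{ for some }x. \tag{1}$$
Assumption 1(ii) says that $j\in Ca(i)$ implies
$$\mu_{x_{-i}}(x_i)=\mu_{x_{-ij}}(x_i\mid x_j)\ \text{ for all }x. \tag{2}$$
Definition 2 reads
$$i\perp_p J\mid H\iff \mu_p(x_i\mid x_{J\cup H})=\mu_p(x_i\mid x_H)\ \text{ for all }x_i,\ x_{J\cup H}. \tag{3}$$
When $J=\{j\}$, this is ordinary conditional independence, so it is symmetric in $i$ and $j$.

We now recall the four printed axioms. In each of them, $i\ne j$, the set $K$ ranges over the subsets of $\mathcal N\setminus\{i,j\}$, and $ND$ refers to $G(\bar\succ)$.

**Axiom 1.** *$G(\bar\succ)$ has no directed cycle.*

**Axiom 2.** *If $j\in Ca(i)$, then $i\not\perp_K j\mid H$ for every $H\subset\mathcal N\setminus(K\cup\{i,j\})$.*

**Axiom 3.** *If neither of $i,j$ causes the other, then $i\perp_K j\mid (Ca(i)\cup Ca(j))\setminus K$.*

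**Axiom 4.** *If $j\in ND(i)$, then $i\perp_K (Ca(j)\setminus K)\mid Ca(i)\setminus K$.*

(The printed Axiom 4 has an unbound subscript, which we read as $K$.) With the same conventions, the amended axioms are as follows.

**Axiom 2′.** *If $j\in Ca(i)$, then $i\not\perp_{x_K}j\mid Ca(i)\setminus(K\cup\{j\})$ for every $x_K$.*

A cause must be informative to a DM who knows the other causes. Compared with Axiom 2, this asks for dependence given only one conditioning set, but at every value of the intervention.

**Axiom 3′.** *If neither of $i,j$ causes the other and $H\subset ND(i)\cap ND(j)$, then $i\perp_K j\mid (Ca(i)\cup Ca(j)\cup H)\setminus K$.*

Axiom 3 is the case $H=\varnothing$. The amendment asks that the independence survive the observation of variables that neither $i$ nor $j$ influences.

The last axiom is unchanged from [14] and is used only in Section 7.2.

**Axiom 5.** *For all $i$, all $K\subset\mathcal N\setminus\{i\}$, all $x$ and all $f,g\in\mathbb R^{X_i}$,*
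$$\mathbb 1_{x_{Ca(i)}}f\succ\mathbb 1_{x_{Ca(i)}}g\iff\mathbb 1_{x_{Ca(i)\setminus K}}f\succ_{x_K}\mathbb 1_{x_{Ca(i)\setminus K}}g.$$

In terms of beliefs, it says that
$$\mu_{x_K}(x_i\mid x_{Ca(i)\setminus K})=\mu(x_i\mid x_{Ca(i)}). \tag{4}$$

## 6 Representation

The next two definitions are Definitions 5 and 6 of [14].

**Definition 3.** *A distribution $\nu$* factorizes *over a DAG if $\nu(x)=\prod_i\nu(x_i\mid x_{Pa(i)})$ for all $x$. The DAG* represents *$\nu$ if, in addition, the factorization is* minimal: *whenever $\nu(x)=\prod_i\nu(x_i\mid x_{T_i})$ for all $x$, with $T_i\subset Pa(i)$, we have $T_i=Pa(i)$ for every $i$.*

**Definition 4.** *A DAG $G$ on $\mathcal N$* represents *$\bar\succ$ if*

- *(a) $G_K$ represents $\mu_{x_K}$ for every policy $x_K$, and*
- *(b) identity (2) holds for every arrow $j\to i$ of $G$.*

On two nodes, factorization without an arrow means independence, while minimality with an arrow excludes independence. So if $G$ represents $\bar\succ$, then for every $x_{-ij}$,
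$$i,j\text{ are adjacent in }G\iff i,j\text{ are dependent under }\mu_{x_{-ij}}. \tag{5}$$

## 7 Results

**Theorem 1.** *Let $\bar\succ$ satisfy Assumption 1. The following are equivalent:*

- *(i) Axioms 1, 2′ and 3′ hold.*
- *(ii) Some DAG represents $\bar\succ$, and no two variables cause each other.*

*When these conditions hold, $G(\bar\succ)$ is the only DAG that represents $\bar\succ$, and Axioms 3 and 4 also hold.*

The theorem assumes neither faithfulness nor Axiom 5. Because it is an equivalence, any other axiomatization of (ii) is equivalent to (i) under Assumption 1.

The proviso in (ii) expresses something that [14] intends. The discussion of equation 5 there treats identity (2) as holding in only one direction, but the formal definition of representation omits this requirement. Remark 1 in the appendix shows that restoring the requirement is equivalent to imposing the proviso.

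### 7.1 Why the amendments are needed

The printed theorem asserts that, under Assumption 1, Axioms 1 to 4 are equivalent to the existence of a representing DAG, and that any such DAG equals $G(\bar\succ)$.

**Proposition 1.** *Both implications of the printed theorem are false, and so is its uniqueness claim.*

The examples below prove this. In each, $X_i=\{-1,1\}$, all beliefs have full support, and the DM ranks pairs $(p,f)$ by the expectation of $f$ under $\mu_p$. Thus only item (ii) of Assumption 1 needs checking.

**Example 1** (Axioms 3 and 4 cannot replace Axiom 3′). Let $N=3$ and
$$\mu(x)=\tfrac18\left(1+\tfrac12x_1x_2x_3\right).$$
Let the belief after every nonempty intervention be uniform. By (1) there are no causes, so Assumption 1(ii) and Axioms 1, 2, 2′ and 4 hold trivially. Every one- or two-variable marginal of every belief is uniform, so Axioms 3 and 5 hold. By (5), a representing DAG would have no arrows. But $\mu$ is not the product of its marginals, so no DAG represents $\bar\succ$.

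The next two examples use the graph $G$ given by $1\to3\leftarrow2$. For a function $m(x_1,x_2)$ with $|m|<1$, set
$$k_1=k_2=\tfrac12,\qquad k_3=\tfrac12\bigl(1+x_3\,m(x_1,x_2)\bigr),\qquad \mu_{x_K}=\prod_{i\notin K}k_i .$$
Variables 1 and 2 are uniform and independent whenever they are left free. If $m$ depends on both arguments, (1) gives $G(\bar\succ)=G$. Both sides of (2) equal $k_3$ for each arrow, so Assumption 1(ii) and Definition 4(b) hold. Axioms 1, 3′ and 4 also hold: the only nonadjacent pair is $\{1,2\}$, and only 1 and 2, which have no causes, occur as non-descendants.

**Example 2** (Axiom 2 is not necessary). Dana's beliefs are given by $m=x_1x_2/2$. Each $\mu_{x_K}$ factorizes over $G_K$. The factorization of $\mu$ is minimal, since dropping any parent of 3 yields the uniform distribution. After either switch is fixed at either value, the other switch and the lamp are dependent. The remaining truncations have no arrows. Hence $G$ represents $\bar\succ$. But 1 and 3 are independent under $\mu$, which violates Axiom 2 with $H=K=\varnothing$.

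**Example 3** (dependence is needed at every $x_K$). Let $m=(1+x_1)(1+x_2)/8$. Variables 1 and 3 are dependent under $\mu$, after observing $x_2=1$, and after fixing $x_2=1$. The same is true with 1 and 2 exchanged. So Axiom 2 holds, along with Axioms 1, 3′ and 4. However, 1 and 3 are independent after fixing $x_2=-1$. By (5), no DAG represents $\bar\succ$.

**Example 4** (the proviso cannot be dropped). Let $N=2$ and $\mu(x)=\frac14(1+\frac12x_1x_2)$. Let the DM treat interventions as observations, so that $\mu_{x_j}(x_i)=\mu(x_i\mid x_j)$ for $i\neq j$. Then (2) holds in both directions, and each variable causes the other. Both $1\to2$ and $2\to1$ represent $\bar\succ$. So Axiom 1 and uniqueness both fail.

### 7.2 Markov representations and do-probabilities

The same lemma gives the corrected form of Theorem 2 of [14]. Examples 1 and 2 refute its printed form.

A *Markov representation* of $\mu$ on a DAG $G$ consists of mutually independent random variables $\varepsilon_i$ and functions $h_i$ such that the solution of the recursive system $x_i=h_i(x_{Pa(i)},\varepsilon_i)$ has law $\mu$. The *do-probability* $\mu(\cdot\mid do(x_K))$ is the law of the remaining variables when the equations for $K$ are replaced by the constants $x_K$ (see Pearl [8]).

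**Theorem 2.** *Let $\bar\succ$ satisfy Assumption 1. The following are equivalent:*

- *(i) Axioms 1, 2′, 3′ and 5 hold.*
- *(ii) Some DAG $G$ represents $\bar\succ$ and carries a Markov representation of $\mu$ such that $\mu_{x_K}=\mu(\cdot\mid do(x_K))$ for every policy $x_K$.*

*When these conditions hold, $G=G(\bar\succ)$.*

Here no proviso about mutual causes is needed.

## 8 Literature Review

The closest work is Schenone [14], from which we take the model, the definitions, Axioms 1 to 5 and the form of both theorems. Step 3 of our proof condenses the two-variable argument of his Proposition 2. The construction of the noise terms in Theorem 2 is the standard one, which he also uses. A revision of [14] dated April 7, 2020 has three basic axioms instead of four. We have not compared our examples or our proof with that axiomatization, and we claim no priority for the form of Axioms 2′ and 3′, which may be close to it. We know of no proof of the representation theorem outside the versions of [14].

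The probabilistic ingredients are classical, although we prove all that we use. Lemma 1 is the implication from factorization to the local Markov property; see Lauritzen et al. [5]. Obtaining a factorization from an ordering and the chain rule is standard; see Pearl [7]. The characterization of minimality in Step 2 appears in Peters et al. [9]. Zhang and Spirtes [15] connect minimality to interventionist causation for positive distributions. The simplification here is that these facts suffice, so the d-separation theory of Geiger et al. [1] is not needed.

Two of the counterexamples adapt familiar phenomena. Example 1 is a noisy form of Bernstein's example of pairwise independence without joint independence. Passing from pairwise to joint independence generally requires the composition property; see Sadeghi and Lauritzen [11] and Sadeghi and Wermuth [13]. The printed sufficiency proof makes this passage without that property. Axiom 2 is a form of the adjacency-faithfulness condition of Ramsey et al. [10], and the exclusive-or mechanism of Example 2 is a standard violation of it; see Marx et al. [6]. The printed necessity proof infers dependence from an unblocked path, which requires a faithfulness assumption.

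Heckerman and Shachter [4] and Halpern and Piermont [3] give other decision theoretic foundations for causation. Sadeghi and Soo [12] axiomatize families of interventional distributions directly. We use none of their results.

## A Proofs

**Lemma 1.** *Given a DAG, let $\nu(x)=\prod_v k_v(x_v\mid x_{Pa(v)})$, where each $k_v(\cdot\mid x_{Pa(v)})$ is a distribution with full support on $X_v$. If $Pa(i)\subset S\subset ND(i)$, then $\nu(x_i\mid x_S)=k_i(x_i\mid x_{Pa(i)})$.*

*Proof.* Sum out the descendants of $i$, children before parents. When $v$ is reached, $x_v$ occurs only in $k_v$, which sums to one. What remains is $k_i$ times the factors of the nodes in $ND(i)$, none of which involves $x_i$. Summing over $x_{ND(i)\setminus S}$ gives $\nu(x_i,x_S)=k_i(x_i\mid x_{Pa(i)})\,c(x_S)$ for some function $c$. Summing over $x_i$ shows that $c(x_S)=\nu(x_S)$. $\square$

**Proof of Theorem 1.** In Steps 1 and 2, assume Axiom 1 and let $G=G(\bar\succ)$. For a given policy $x_K$, write $\nu=\mu_{x_K}$ and $P_i=Ca(i)\setminus K$. The sets $P_i$, for $i\notin K$, are the parent sets of $G_K$.

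*Step 1. Axiom 3′ holds if, and only if, every $\mu_{x_K}$ factorizes over $G_K$. In that case Axiom 4 holds.*

Assume Axiom 3′, and number the variables so that causes precede their effects. Fix $i\notin K$. Starting from the conditioning set $P_i$, add the other variables $j<i$ outside $K$ in increasing order. Just before $j$ is added, the set is $P_i\cup H$, where $H=\{l\notin K:l<j\}$. Neither of $i,j$ causes the other, and $P_j\subset H\subset ND(i)\cap ND(j)$. By Axiom 3′, adding $j$ leaves the conditional law of $i$ unchanged. Hence
$$\nu(x_i\mid x_{\{l\notin K:\,l<i\}})=\nu(x_i\mid x_{P_i}),$$
and the chain rule gives the factorization.

Conversely, assume the factorization. Deleting nodes creates no new descendants, so Lemma 1 gives
$$\nu(x_i\mid x_S)=\nu(x_i\mid x_{P_i})\quad\text{whenever }P_i\subset S\subset ND(i)\setminus K. \tag{6}$$
If $j\in ND(i)$, then $Ca(j)\subset ND(i)$, so (6) with $S=P_i\cup P_j$ is Axiom 4. For Axiom 3′, acyclicity and symmetry allow us to assume $j\in ND(i)$. Then (6) applies to $S=(Ca(i)\cup Ca(j)\cup H)\setminus K$ and to $S\cup\{j\}$. The two conditional laws of $i$ are therefore equal, as the axiom requires.

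*Step 2. If every $\mu_{x_K}$ factorizes over $G_K$, then Axiom 2′ holds if, and only if, all these factorizations are minimal.*

If Axiom 2′ fails at $i$, $j$ and $x_K$, then $\nu(x_i\mid x_{P_i})=\nu(x_i\mid x_{P_i\setminus\{j\}})$. So $j$ can be dropped from the factor of $i$, and minimality fails.

Conversely, suppose that $\nu$ also factorizes with parent sets $T_v\subset P_v$, and that $j\in P_i\setminus T_i$. In this smaller DAG, both $P_i$ and $P_i\setminus\{j\}$ contain the parents of $i$ and consist of non-descendants of $i$. By Lemma 1, they give the same conditional law of $i$. So Axiom 2′ fails.

*Step 3. If a DAG $G$ represents $\bar\succ$ and no two variables cause each other, then $G=G(\bar\succ)$.*

Suppose that $j\to i$ in $G$ or that $j\in Ca(i)$. In either case (2) holds, by Definition 4(b) or by Assumption 1(ii). Substituting (2) into (1) and using (5), we obtain for such a pair
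$$j\in Ca(i)\iff\mu_{x_{-ij}}(x_i\mid x_j)\ne\mu_{x_{-ij}}(x_i)\text{ for some }x\iff i,j\text{ are adjacent in }G.$$
Thus $j\to i$ implies $j\in Ca(i)$, and $j\in Ca(i)$ implies $j\to i$ or $i\to j$. The last alternative would give $i\in Ca(j)$ as well, which is excluded.

*Conclusion.* Assume (i). By Axiom 1, $G(\bar\succ)$ is a DAG and no two variables cause each other. Steps 1 and 2 give Definition 4(a), and Assumption 1(ii) gives Definition 4(b). So (ii) holds.

Assume (ii). By Step 3, every representing DAG equals $G(\bar\succ)$, which gives uniqueness and Axiom 1. Step 1 then gives Axioms 3′ and 4, and hence Axiom 3. Step 2 gives Axiom 2′. $\square$

**Remark 1.** Suppose that $G$ represents $\bar\succ$. Then no two variables cause each other if, and only if, for every arrow $j\to i$, identity (2) fails when $i$ and $j$ are exchanged.

Indeed, mutual causes are adjacent by the display in Step 3, and they satisfy (2) in both directions by Assumption 1(ii). Conversely, if an adjacent pair satisfies (2) in both directions, the same display shows that each causes the other.

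**Proof of Theorem 2.** Given a Markov representation, let $k_i(x_i\mid x_{Pa(i)})=\Pr(h_i(x_{Pa(i)},\varepsilon_i)=x_i)$. By independence, its do-probabilities are the products $\prod_{i\notin K}k_i$. Every family of conditional distributions $k_i$ arises in this way: take independent uniform $\varepsilon_i$, and let $h_i(x_{Pa(i)},\cdot)$ equal $x_i$ on an interval of length $k_i(x_i\mid x_{Pa(i)})$. So (ii) says that $G$ represents $\bar\succ$ and that, for a single family $(k_i)$,
$$\mu_{x_K}(x_{-K})=\prod_{i\notin K}k_i(x_i\mid x_{Pa(i)})\quad\text{for all }K\text{ and }x. \tag{7}$$

Assume (i). By Theorem 1, $G(\bar\succ)$ represents $\bar\succ$. Substituting (4) into the factorization of $\mu_{x_K}$ gives (7) with $k_i=\mu(x_i\mid x_{Ca(i)})$.

Assume (ii). The $k_i$ are positive because $\mu$ is. Lemma 1, applied to $G_K$, gives
$$\mu_{x_K}(x_i\mid x_{Pa(i)\setminus K})=k_i(x_i\mid x_{Pa(i)})\quad\text{for }i\notin K. \tag{8}$$
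If $j\notin Pa(i)\cup\{i\}$, then (8) shows that $\mu_{x_{-i}}(x_i)$ and $\mu_{x_{-ij}}(x_i)$ both equal $k_i(x_i\mid x_{Pa(i)})$. Hence $Ca(i)\subset Pa(i)$ by (1), and no two variables cause each other. Theorem 1 gives Axioms 1, 2′ and 3′, and $G=G(\bar\succ)$. Finally, comparing (8) for $K$ with (8) for $\varnothing$ gives (4), which is Axiom 5. $\square$
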